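# Nonpositive curvature for Kendall's size-and-shape spaces: unique means in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Procrustes and extrinsic means of landmark data need not be unique. In three dimensions, with five or more landmarks, this happens even for arbitrarily concentrated distributions. This article removes the difficulty by changing the metric. For all $k>m\ge1$, the size-and-shape space of $k$ landmarks in $\mathbb R^m$ carries an explicit complete CAT(0) metric, whether or not mirror images are identified, and with all singular configurations included. The metric is $O(k-1)$-invariant and is equivalent to the Procrustes distance with distortion at most $\sqrt{8m-4}$, whatever $k$ is. For $k\ge m+2$, no invariant complete CAT(0) metric has distortion below $\sqrt m$. In the new metric every distribution with finite second moment has exactly one Fréchet mean, and the sample mean has mean squared error at most $2V/n$, where $V$ is the variation. The construction uses an embedding into Minkowski space, which also gives a unique extrinsic mean in closed form when mirror images are identified. After scale is removed, the new mean shape is unique and locally Lipschitz in the distribution whenever the Procrustes variation is below $1/(4m-2)$.

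*AMS subject classification.* Primary 62R30; Secondary 53C23, 62G15, 62G20.

*Keywords and phrases.* Size-and-shape space, Hadamard space, Minkowski embedding, Fréchet mean and variation, nonparametric inference.

## 1 Introduction

The *size-and-shape*, or *form*, of $k$ landmarks in $\mathbb R^m$ is their orbit under translations and rotations. Removing scale as well gives their *shape* (Kendall et al. (1999)). Nonparametric inference for such data usually estimates or compares Fréchet means, and its asymptotic theory assumes that the population mean is unique.

Bhattacharya (2008) carried this program beyond the plane by identifying mirror images and discarding configurations of deficient rank. He used the Gram matrix embedding of Bandulasiri and Patrangenaru (2005) and Dryden et al. (2008) and computed the extrinsic mean. He showed that it is unique exactly when the $m$th and $(m+1)$th eigenvalues of the mean Gram matrix differ. His limit theorems for the mean and the variation need this condition, and direct shapes with $m\ge3$ are not covered. He also reports that pivotal bootstrap inference becomes difficult when the dimension approaches the sample size.

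Later work shows that nonuniqueness is a serious obstacle. For the geodesic distance on Kendall's shape spaces with $m\geq 2$, Huckemann and Lytchak (2026) prove that distributions with several means are dense. They also prove that no continuous choice of mean exists on any nonempty open set of distributions. Near a distribution with several means, uniform estimation is subject to the lower bounds of Hundrieser et al. (2026). Positive results give uniqueness for generic samples (Mixon et al. (2026)) or for distributions supported in a small ball of a manifold (Afsari (2011)). Near a singular form, no ball is small enough for the Procrustes mean (Example 4.1).

We show that the form spaces become nonpositively curved after a controlled change of metric. Let $x$ be a centered configuration, let $S=(x'x)^{1/2}$, and let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $x$. Give a curve of forms the length

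$$\int\Big\{\operatorname{trace}\dot S^2-\frac{2}{2m-1}\big(\dot\sigma_1+\dots+\dot\sigma_{m-1}+\tfrac12\dot\sigma_m\big)^2\Big\}^{1/2}. \tag{1.1}$$

Our main result, Theorem 6.1, states that the resulting metric $d$ on the whole direct form space is complete and CAT(0), and that

$$\frac{\rho}{\sqrt{4m-2}}\le d\le\sqrt2\,\rho ,$$

where $\rho$ is the Procrustes distance. The constants do not involve $k$. For $k\ge m+2$, the order $\sqrt m$ of the distortion is optimal among invariant complete CAT(0) metrics. Uniqueness, stability and root-$n$ estimation of the mean form then require only a second moment.

Two earlier kinds of result come close. Form spaces have bi-Lipschitz embeddings into Hilbert space (Blum-Smith et al. (2025)), but such an embedding need not have convex image and does not make means unique. Berestovskii's construction gives the cone over any finite polyhedron a CAT(0) metric (see Bridson and Haefliger (1999)), but it gives neither invariance under $O(k-1)$ nor constants independent of $k$.

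Our method comes from Lorentzian geometry. Bonsante (2005) studied the retraction of a convex domain of Minkowski space onto its initial singularity. Belraouti (2017) proved that the completed singularity is CAT(0) for domains covering nonelementary spatially compact flat spacetimes. Section 3 adapts these ideas, with complete proofs. The new point is that the reflection form space is such a singularity, for an embedding under which the flat configurations form a convex subset. The direct space is then a double cover branched along that subset. Curvature bounds for branched covers go back to Gromov (1987) and were developed by Allcock (2013). We prove the version that we need.

Section 2 collects facts about means in Hadamard spaces, and Section 3 develops extrinsic analysis in Minkowski space. Section 4 describes the form spaces and proves the lower bound on distortion. Sections 5 and 6 treat reflection and direct forms. Section 7 gives the consequences for inference on forms and shapes, and states their limitations.

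## 2 Fréchet Mean and Variation on Hadamard Spaces

For a distribution $Q$ on a separable metric space $(M,d)$, write

$$F(p)=\int d^2(p,x)\,Q(dx),\qquad V=\inf F .$$

A minimizer of $F$ is a *Fréchet mean*, and $V$ is the *variation*. For an iid sample $X_1,\dots,X_n$ from $Q$, the empirical versions are $F_n$, $\mu_n$ and $V_n$. We write $W_1$ for the Wasserstein distance of order one.

**Definition 2.1.** A complete metric space is a *Hadamard space*, or complete CAT(0) space, if for all $x,y$ there is a point $z$ such that

$$d^2(p,z)\le\tfrac12d^2(p,x)+\tfrac12d^2(p,y)-\tfrac14d^2(x,y)\quad\text{for all }p. \tag{2.1}$$

The point $z$ is then the unique midpoint of $x$ and $y$.

The following facts are in Bridson and Haefliger (1999, Chapters II.1 and II.11) and Sturm (2003, Sections 2, 4 and 6).

**Proposition 2.1.** *A complete geodesic space is Hadamard if and only if $s\mapsto d^2(p,\gamma(s))-s^2$ is convex for every point $p$ and every unit speed geodesic $\gamma$. A Hadamard space has the following properties.*

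*(a) Geodesics are unique, and local geodesics are geodesics.*

*(b) Two copies of the space, glued along a nonempty closed convex subset, form a Hadamard space.*

*(c) For any four points, $d^2(p,\tilde x)+d^2(\tilde p,x)-d^2(p,x)-d^2(\tilde p,\tilde x)\le2\,d(p,\tilde p)\,d(x,\tilde x)$.*

*(d) If $F$ is finite, then $Q$ has a unique mean $\mu=\mu(Q)$, and $F(p)\ge V+d^2(p,\mu)$ for all $p$. For two such distributions, $d(\mu(Q),\mu(\tilde Q))\le W_1(Q,\tilde Q)$.*

The next bound follows from the stability argument of Escande (2023) and Brunel and Serres (2025). We repeat the argument because it also controls the variation.

**Proposition 2.2.** *In a Hadamard space, if $F$ is finite, then*

$$\mathrm E\,d^2(\mu_n,\mu)\le\frac{2V}{n},\qquad \mathrm E\,|F_n(\mu)-V_n|\le\frac{4V}{n}.$$

*Proof.* Replace $X_1$ by an independent copy $\tilde X_1$, and call the new sample mean $\tilde\mu_n$. By (d), $d(\mu_n,\tilde\mu_n)\le d(X_1,\tilde X_1)/n$. Exchangeability and (c) give

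$$\mathrm E[F(\mu_n)-V_n]\le \mathrm E\big[d(\mu_n,\tilde\mu_n)\,d(X_1,\tilde X_1)\big]\le\frac{\mathrm E\,d^2(X_1,\tilde X_1)}{n}\le\frac{4V}{n}.$$

The left side equals $\mathrm E[F(\mu_n)-V]+\mathrm E[F_n(\mu)-V_n]$. By (d), each of these two brackets is at least $d^2(\mu_n,\mu)$. ∎

## 3 Extrinsic Analysis in Minkowski Space

Let $\mathcal E$ be a Euclidean space. Equip $\mathcal E\times\mathbb R$ with the bilinear form

$$q\big((A,s),(B,u)\big)=\langle A,B\rangle-su,$$

and write $q(v)=q(v,v)$. Let $\mathcal C\subset\mathcal E$ be a closed cone, not necessarily convex. Let $t:\mathcal C\to[0,\infty)$ be positively homogeneous of degree one, positive away from $0$, and Lipschitz with constant $\theta<1$. Put $J(x)=(x,t(x))$ and $\kappa=(1-\theta^2)^{-1/2}$. Then

$$\kappa^{-2}\|x-y\|^2\le q(Jx-Jy)\le\|x-y\|^2 . \tag{3.1}$$

Define the supporting vectors and their contact sets by

$$\mathcal N=\{N\in\mathcal E:\langle N,x\rangle\le t(x)\ \ \forall x\in\mathcal C\},\qquad \mathcal C_N=\{x\in\mathcal C:\langle N,x\rangle=t(x)\}.$$

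**Definition 3.1.** The embedding $J$ is *admissible* if $\mathcal C_N$ is a convex subset of $\mathcal E$ for every $N\in\mathcal N$ with $\|N\|<1$.

Assume for the rest of this section that $J$ is admissible. The function

$$\phi(A)=\max\{\langle A,N\rangle:N\in\mathcal N,\ \|N\|\le1\}$$

is convex and 1-Lipschitz, and $\phi\le t$ on $\mathcal C$. Its epigraph $\Omega=\{(A,s):s\ge\phi(A)\}$ is therefore a closed convex set containing $J(\mathcal C)$.

**Lemma 3.1.** *Every $v\in\Omega$ can be written as*

$$v=J(x)+a(N,1),\qquad a\ge0,\quad N\in\mathcal N,\quad\|N\|\le1,\quad x\in\mathcal C_N. \tag{3.2}$$

*Proof.* First let $v=(A,s)$ with $s>\phi(A)$. On $\{N\in\mathcal N:\|N\|<1\}$, consider

$$\frac{s-\langle A,N\rangle}{\sqrt{1-\|N\|^2}}.$$

This tends to infinity as $\|N\|\to1$, so it has a minimizer $N$. Put

$$a=\frac{s-\langle A,N\rangle}{1-\|N\|^2}>0,\qquad x=A-aN .$$

The gradient at $N$ is a negative multiple of $x$. Since $\mathcal N$ is convex,

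$$\langle x,\tilde N-N\rangle\le0\quad\text{for all }\tilde N\in\mathcal N. \tag{3.3}$$

Suppose that $x$ is outside the closed convex cone $\mathcal C_N$. Choose $H$ with $\langle H,x\rangle>0$ and $\langle H,\cdot\rangle\le0$ on $\mathcal C_N$. After subtracting a small positive multiple of $N$ from $H$, we still have $\langle H,x\rangle>0$, and now $\langle H,\cdot\rangle<0$ on $\mathcal C_N\cap\{t=1\}$. The set $\{y\in\mathcal C:t(y)=1\}$ is compact, so $N+\epsilon H\in\mathcal N$ for small $\epsilon>0$. This contradicts (3.3).

Hence $x\in\mathcal C_N$, and $t(x)=\langle A,N\rangle-a\|N\|^2=s-a$. This is (3.2).

If $s=\phi(A)$, decompose $(A,s+1/j)$. The resulting $a_j$ and $t(x_j)$ are at most $s+1$, so a subsequence of the decompositions converges. ∎

### 3.1. The extrinsic mean

An *extrinsic mean* of a distribution $Q$ on $\mathcal C$ is a minimizer over $\mathcal C$ of $y\mapsto\int q(Jy-Jx)\,Q(dx)$. The loss is symmetric and satisfies (3.1), although its square root need not obey the triangle inequality.

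**Theorem 3.1.** *For each $v\in\Omega$, the function $y\mapsto q(v-Jy)$ has a unique minimizer $P(v)$ on $\mathcal C$, and*

$$\|P(A,s)-P(B,u)\|\le\kappa^2\big(\|A-B\|+|s-u|\big). \tag{3.4}$$

*Every $Q$ with finite second moment has the unique extrinsic mean $P(\int J\,dQ)$.*

*Proof.* Write (3.2) as $v=Jx+\nu$. For $y\in\mathcal C$,

$$q(\nu,Jy-Jx)=a\{\langle N,y\rangle-t(y)\}\le0. \tag{3.5}$$

Expanding the square gives

$$q(v-Jy)-q(v-Jx)\ge q(Jy-Jx). \tag{3.6}$$

By (3.1), $x$ is the unique minimizer.

If $\tilde v=J\tilde x+\tilde\nu$ is a second decomposed point, two applications of (3.5) give

$$q(\nu-\tilde\nu,\,Jx-J\tilde x)\ge0. \tag{3.7}$$

Thus $q(Jx-J\tilde x)\le q(v-\tilde v,Jx-J\tilde x)$. Together with (3.1) and the Cauchy–Schwarz inequality in $\mathcal E$, this yields (3.4).

Finally, $\bar v=\int J\,dQ$ lies in $\Omega$, and $\int q(Jy-Jx)\,Q(dx)-q(\bar v-Jy)$ does not depend on $y$. ∎

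### 3.2. The induced metric

For a Lipschitz curve $c:[0,1]\to\mathcal C$, put

$$\ell(c)=\int_0^1\Big\{\|\dot c\|^2-\Big(\frac{d}{ds}t(c(s))\Big)^2\Big\}^{1/2}ds. \tag{3.8}$$

Let $d(x,y)$ be the infimum of $\ell$ over such curves from $x$ to $y$.

**Theorem 3.2.** *$(\mathcal C,d)$ is a Hadamard space, and $\kappa^{-1}\|x-y\|\le d(x,y)\le\|x-y\|$.*

*Proof. Step 1: a retraction.* Define $r:\mathcal E\to\mathcal C$ by $r(A)=P(A,\phi(A))$. It is Lipschitz by (3.4). Decompose $v=(A,\phi(A))=Jx+\nu$ as in (3.2). Then

$$t(x)+a=\phi(A)\le\phi(x)+a\|N\|\le t(x)+a\|N\|,$$

so $a=0$ or $\|N\|=1$. In either case $q(\nu)=0$. For two points $v,\tilde v$ on the graph of $\phi$ we therefore have $q(\nu-\tilde\nu)=2a\tilde a(1-\langle N,\tilde N\rangle)\ge0$. With (3.7), this gives

$$q(Jx-J\tilde x)\le q(v-\tilde v). \tag{3.9}$$

If $A\in\mathcal C$, then $a\le t(A)-t(x)\le\theta\|A-x\|\le\theta a$, so $a=0$. Hence $r$ is the identity on $\mathcal C$, and $\phi=t$ there.

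Extend $\ell$ to all Lipschitz curves in $\mathcal E$ by writing $\phi$ for $t$ in (3.8). Applying (3.9) to difference quotients gives $\ell(r\circ c)\le\ell(c)$. Taking $c$ to be a segment shows that

$$d(rA,rB)\le\|A-B\|. \tag{3.10}$$

This proves the upper bound in the theorem. The lower bound follows from (3.1). In particular, $d$ is a complete metric.

*Step 2: smooth approximation.* Let $\zeta$ be a random vector with a smooth density supported in the unit ball of $\mathcal E$. For $0<\epsilon<1$, put

$$\phi_\epsilon(A)=(1-\epsilon)\,\mathrm E\,\phi(A+\epsilon\zeta).$$

This function is smooth and convex, and $\|\nabla\phi_\epsilon\|\le1-\epsilon$. Its graph in Minkowski space induces on $\mathcal E$ the complete Riemannian metric $\|\xi\|^2-\langle\nabla\phi_\epsilon,\xi\rangle^2$. If $H$ is the Hessian of $\phi_\epsilon$, the Gauss equation gives the curvature

$$R(\xi,\eta,\eta,\xi)=-\frac{H(\xi,\xi)H(\eta,\eta)-H(\xi,\eta)^2}{1-\|\nabla\phi_\epsilon\|^2}\le0 .$$

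By the Cartan–Hadamard theorem, the associated distance $d_\epsilon$ is Hadamard. Denote the associated length by $\ell_\epsilon$.

*Step 3: convergence.* Fix a Lipschitz curve $c$ in $\mathcal C$ and an interior time $s$ at which $c$ and $\phi\circ c$ are differentiable. If $N$ is a subgradient of $\phi$ at $c(s)$, then $\phi\circ c-\langle N,c\rangle$ is minimized at $s$. Thus $\langle N,\dot c(s)\rangle$ is the derivative of $\phi\circ c$ at $s$. Every cluster point of $\nabla\phi_\epsilon(c(s))$ as $\epsilon\to0$ is such a subgradient. Dominated convergence gives $\ell_\epsilon(c)\to\ell(c)$, and therefore

$$\limsup_{\epsilon\to0}d_\epsilon(x,y)\le d(x,y),\qquad x,y\in\mathcal C. \tag{3.11}$$

Next let $c$ be a smooth curve in $\mathcal E$ from $A$ to $B$. We have $\nabla\phi_\epsilon=(1-\epsilon)\mathrm E\nabla\phi(\cdot+\epsilon\zeta)$, and $u\mapsto(\|\dot c\|^2-u^2)^{1/2}$ is concave. Jensen's inequality, Fubini's theorem and Step 1 give

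$$\ell_\epsilon(c)\ge\mathrm E\,\ell(c+\epsilon\zeta)\ge\mathrm E\,d\big(r(A+\epsilon\zeta),r(B+\epsilon\zeta)\big).$$

By (3.10), it follows that

$$d(rA,rB)\le d_\epsilon(A,B)+2\epsilon. \tag{3.12}$$

In particular, $d_\epsilon\to d$ pointwise on $\mathcal C\times\mathcal C$.

*Step 4: midpoints.* Given $x,y\in\mathcal C$, let $z_\epsilon$ be their $d_\epsilon$-midpoint. By (3.12), the points $r(z_\epsilon)$ are bounded. They converge to some $z\in\mathcal C$ along a sequence $\epsilon\to0$. Along this sequence, (3.12) gives $d(p,z)\le\liminf d_\epsilon(p,z_\epsilon)$ for every $p\in\mathcal C$. Inequality (2.1) for $d_\epsilon$ now passes to the limit. ∎

## 4 Geometry of Size-and-Shape Spaces

Let $k>m\ge1$ and $K=k-1$. In Helmert coordinates, a centered configuration is an $m\times K$ matrix. The direct and reflection form spaces are

$$S\Sigma_m^k=\mathbb R^{m\times K}/SO(m),\qquad SR\Sigma_m^k=\mathbb R^{m\times K}/O(m).$$

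All ranks are allowed, including zero. On either space, the Procrustes distance is $\rho(x,y)=\min_R\|x-Ry\|$, where $R$ ranges over the relevant group and the norm is the Frobenius norm. It is a length metric whose closed bounded sets are compact. The group $O(K)$ acts isometrically by right multiplication, and this action includes all relabelings of the landmarks.

The map $x\mapsto S(x)=(x'x)^{1/2}$ identifies $SR\Sigma_m^k$ with the cone $\mathcal C_m$ of positive semidefinite $K\times K$ matrices of rank at most $m$. On this space,

$$\rho(x,y)\le\|S(x)-S(y)\|\le\sqrt2\,\rho(x,y). \tag{4.1}$$

The second inequality is that of Araki and Yamagami (1981). For the first, let $\|\cdot\|_*$ be the trace norm. Then $\rho^2=\|x\|^2+\|y\|^2-2\|xy'\|_*$, and $\|xy'\|_*=\|S(x)S(y)\|_*\ge\operatorname{trace}S(x)S(y)$.

**Example 4.1.** Take $m=3$. Let $x$ have rows $e_1,\epsilon e_2,0$, and let $y$ have rows $e_1,\epsilon e_3,0$. Every rotation $R$ about the first axis aligns $y$ optimally with $x$. The forms $(x+Ry)/2$ are therefore a continuum of Procrustes means of $\{x,y\}$.

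For $k\ge5$, consider instead two shapes whose Gram matrices are diagonal with entries $(b,b,\epsilon,0,\dots)$ and $(b,b,0,\epsilon,\dots)$, where $2b+\epsilon=1$ and $\epsilon$ is small. Their average has equal third and fourth eigenvalues. Its extrinsic mean is not unique, by Corollary 6.1 of Bhattacharya (2008). In both examples, the diameter of the data tends to zero with $\epsilon$.

The *distortion* of a metric $d$ is the least ratio $\beta/\alpha$ for which $\alpha\rho\le d\le\beta\rho$.

**Proposition 4.1.** *If $k\ge m+2$, every $O(K)$-invariant Hadamard metric on either form space has distortion at least $\sqrt m$.*

*Proof.* Suppose that $\alpha\rho\le d\le\beta\rho$ with $\alpha>0$. For a unit vector $\nu\in\mathbb R^{m+1}\subset\mathbb R^K$, let $y(\nu)$ be the form of a matrix whose rows, followed by $\nu$, are a positive orthonormal basis of $\mathbb R^{m+1}$. Rotating $\nu$ to $\tilde\nu$ within a plane containing both shows that $\rho(y(\nu),y(\tilde\nu))\le\|\nu-\tilde\nu\|$. Let $Y,\tilde Y$ correspond to independent uniform unit vectors. Then $\mathrm E\rho^2(Y,\tilde Y)\le2$.

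The unique $d$-mean $\mu$ of $Y$ is fixed by $O(m+1)$. The leading block of order $m+1$ of its Gram matrix is thus scalar. That block is zero because the rank is at most $m$. Hence $\rho^2(Y,\mu)=m+\|\mu\|^2\ge m$. By Proposition 2.1(d),

$$2\beta^2\ge\mathrm E\,d^2(Y,\tilde Y)\ge2\,\mathrm E\,d^2(Y,\mu)\ge2\alpha^2m.\qquad∎$$

## 5 Reflection Size-and-Shape Spaces $SR\Sigma_m^k$

Let $\mathcal E$ be the space of symmetric $K\times K$ matrices. For $S\in\mathcal C_m$ with leading eigenvalues $\sigma_1\ge\dots\ge\sigma_m$, and for $\frac12\le w\le1$, define

$$u(S)=\sigma_1+\dots+\sigma_{m-1}+w\sigma_m,\qquad \gamma^2=m-1+2w^2,\qquad J_w(S)=\big(S,\,u(S)/\gamma\big).$$

By the Hoffman–Wielandt inequality, $u$ is Lipschitz with constant $(m-1+w^2)^{1/2}$. Thus (3.1) holds with $\kappa=\gamma/w$. In particular,

$$\kappa^2=m+1\ \text{ for }w=1,\qquad \kappa^2=4m-2\ \text{ for }w=\tfrac12. \tag{5.1}$$

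**Proposition 5.1.** *The embedding $J_w$ is admissible.*

*Proof.* Let $N\in\mathcal N$ with $\|N\|<1$, and put $B=\gamma N$. Then $\|B\|^2<\gamma^2$, and $\langle B,S\rangle\le u(S)$ on $\mathcal C_m$. Let $\beta_1\ge\dots\ge\beta_K$ be the eigenvalues of $B$. Testing on orthogonal projections of ranks one and $m$ gives

$$\beta_1\le1,\qquad\beta_1+\dots+\beta_m\le m-1+w. \tag{5.2}$$

Put $L=\ker(I-B)$.

Every $S\in\mathcal C_m$ can be written as $\sum_{j\le m}h_j\Pi_j$, where $h_j\ge0$ and the $\Pi_j$ are nested orthogonal projections of rank $j$. Moreover $u(S)=\sum h_ju(\Pi_j)$. So $S\in\mathcal C_N$ exactly when $\Pi_j\in\mathcal C_N$ for every $j$ with $h_j>0$. For $j<m$, this last condition says that the range of $\Pi_j$ lies in $L$.

Suppose that the second inequality in (5.2) is strict. Then $\dim L<m$, and $\mathcal C_N$ contains no projection of rank $m$. Hence $\mathcal C_N$ is the convex set of positive semidefinite matrices with range in $L$.

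Suppose instead that equality holds. Then $\beta_m\ge w$. If $K>m$ and $\beta_{m+1}=\beta_m$, we would have

$$\|B\|^2\ge\sum_{j<m}(2\beta_j-1)+2\beta_m^2=\gamma^2+2(\beta_m-w)(\beta_m+w-1)\ge\gamma^2,$$

which is impossible. The projection $\Pi$ onto the leading $m$ eigenvectors of $B$ is therefore unique, and its range contains $L$. It is the only projection of rank $m$ in $\mathcal C_N$. It follows that $\mathcal C_N$ is contained in the convex set

$$\{S_0+h\Pi:\ h\ge0,\ S_0\succeq0,\ \operatorname{range}S_0\subset L\}.$$

Conversely, each matrix in this set lies in $\mathcal C_m$, and its inner product with $B$ is $\operatorname{trace}S_0+h(m-1+w)$. This is also its value under $u$. Indeed, if $\dim L<m$, its $m$th eigenvalue is $h$. If $\dim L=m$, then $w=1$ and $u$ is the trace. ∎

Theorem 3.2 and (4.1) now give the following.

**Theorem 5.1.** *For $\frac12\le w\le1$, the metric $d$ induced by $J_w$ makes $SR\Sigma_m^k$ a Hadamard space. It is $O(K)$-invariant, is homogeneous of degree one under scaling, and satisfies $\rho/\kappa\le d\le\sqrt2\,\rho$.*

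For $w=1$, the distortion is at most $\sqrt{2m+2}$.

### 5.1. A formula for the extrinsic mean

**Theorem 5.2.** *Let $Q$ be a distribution on $SR\Sigma_m^k$ with finite second moment. Let $\bar S=\int S(x)\,Q(dx)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ and orthonormal eigenvectors $U_j$. The extrinsic mean of $Q$ under $J_1$ is unique and is represented in $\mathcal C_m$ by*

$$S_E=\sum_{j=1}^m(\lambda_j-a)_+U_jU_j',\qquad a=\min_{0\le i\le m}\frac{\lambda_{i+1}+\dots+\lambda_K}{m+1-i}. \tag{5.3}$$

*Its sample version satisfies*

$$\mathrm E\|S_{nE}-S_E\|^2\le\frac{4(m+1)^2}{n}\,\mathrm E\|S(X_1)-\bar S\|^2 .$$

*Proof.* For $b\ge0$, put

$$g(b)=\sum_j\min(\lambda_j,b)=\min_{0\le i\le K}\Big(ib+\sum_{j>i}\lambda_j\Big).$$

Then $g(b)\ge(m+1)b$ if and only if $b\le a$, and $g(a)=(m+1)a$. If $K>m$, taking $b=\lambda_{m+1}$ shows that $\lambda_{m+1}\le a$.

The matrix $B=\bar S-S_E$ therefore has eigenvalues $\min(\lambda_j,a)$. It satisfies $B\preceq aI$, $BS_E=aS_E$ and $\operatorname{trace}B=(m+1)a$. For $T\in\mathcal C_m$,

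$$q\Big(\int J_1\,dQ-J_1S_E,\ J_1T\Big)=\langle B,T\rangle-\frac{\operatorname{trace}B\,\operatorname{trace}T}{m+1}=\langle B-aI,T\rangle\le0,$$

with equality at $T=S_E$. This is the inequality in (3.5), so (3.6) identifies $S_E$ as the unique minimizer.

The error bound follows from (3.4), since $\operatorname{Var}t(S(X_1))\le\mathrm E\|S(X_1)-\bar S\|^2$. ∎

**Remark 5.1.** Let $R=\sum_{j>m}\lambda_j$. Applied to a matrix of trace one, the projection of Bhattacharya (2008) adds $R/m$ to each retained eigenvalue, while that of Dryden et al. (2008) rescales them. Formula (5.3) subtracts $R$ when $\lambda_m\ge R$. The $m$th eigenvector loses all its weight by the time it becomes ambiguous, which is why no eigenvalue gap is needed. For $m=1$, a similar subtraction appears in the Lipschitz retraction of Balan and Zou (2016).

### 5.2. The flat forms

Let $Z\subset\mathcal C_m$ be the closed set of matrices of rank less than $m$.

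**Proposition 5.2.** *For $w=\frac12$, the set $Z$ is convex in $(SR\Sigma_m^k,d)$.*

*Proof.* Write $J=J_{1/2}$. Decompose $S=S_0+h\Pi$, where $h=\sigma_m$ and $\Pi$ is a projection of rank $m$ whose range contains that of $S$. Then $S_0\in Z$ and $JS=JS_0+hJ\Pi$.

For any projection $\tilde\Pi$ of rank $m$, we have $u(\tilde\Pi)=m-\frac12=\gamma^2$. Hence

$$q(JS_0,J\tilde\Pi)=\langle S_0,\tilde\Pi\rangle-\operatorname{trace}S_0\le0,$$

with equality for $\tilde\Pi=\Pi$. If $\tilde S=\tilde S_0+\tilde h\tilde\Pi$ is decomposed in the same way, it follows that

$$q\big(JS_0-J\tilde S_0,\ hJ\Pi-\tilde hJ\tilde\Pi\big)\ge0 .$$

Also $q(hJ\Pi-\tilde hJ\tilde\Pi)\ge0$ by (3.1). Therefore $q(JS_0-J\tilde S_0)\le q(JS-J\tilde S)$.

The retraction $S\mapsto S_0$ thus does not increase $\ell$, and so it is 1-Lipschitz for $d$. It sends the geodesic between two points of $Z$ to a geodesic in $Z$ with the same endpoints. Uniqueness of geodesics completes the proof. ∎

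## 6 Kendall's (Direct) Size-and-Shape Spaces $S\Sigma_m^k$

The direct space covers the reflection space twice, except over $Z$. The following criterion applies to such a cover.

**Lemma 6.1.** *Let $Z$ be a nonempty closed convex subset of a Hadamard space $(M,d)$, and put*

$$D(u,v)=\inf_{z\in Z}\{d(u,z)+d(z,v)\}.$$

*Let $(M^+,d^+)$ be a complete geodesic space with a map $x\mapsto\bar x$ into $M$ such that*

$$d^+(x,y)\in\{d(\bar x,\bar y),\,D(\bar x,\bar y)\}\quad\text{for all }x,y. \tag{6.1}$$

*Then $M^+$ is a Hadamard space.*

*Proof.* We have $d(\bar x,\bar y)\le d^+(x,y)\le D(\bar x,\bar y)$, with equality throughout if $\bar x\in Z$. Let $\hat M$ be the Hadamard space obtained by gluing two copies of $M$ along $Z$. Distances in $\hat M$ are given by $d$ within a copy and by $D$ between the copies.

Fix $y\in M^+$ and a unit speed geodesic $\gamma$ in $M^+$, and put $g(s)=d^+(y,\gamma(s))^2-s^2$. We must show that $g$ is convex. As $g$ is continuous, it suffices to prove, for each interior $s$ and all small $\epsilon>0$, that

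$$2g(s)\le g(s-\epsilon)+g(s+\epsilon). \tag{6.2}$$

*Case 1: $\bar\gamma(s)\notin Z$.* Near $s$, the $d^+$-distances between points of $\gamma$ are smaller than the corresponding values of $D$. By (6.1), $\bar\gamma$ is a unit speed geodesic near $s$. The functions

$$g_1(\tau)=d(\bar y,\bar\gamma(\tau))^2-\tau^2,\qquad g_2(\tau)=D(\bar y,\bar\gamma(\tau))^2-\tau^2$$

are convex there, because $M$ and $\hat M$ are Hadamard. If $g(s)=g_1(s)$, then (6.2) follows from $g\ge g_1$. Otherwise $g>g_1$ near $s$. Then $g=g_2$ near $s$, and (6.2) follows again.

*Case 2: $\bar\gamma(s)\in Z$.* Put $z=\gamma(s)$, $a=\gamma(s-\epsilon)$ and $b=\gamma(s+\epsilon)$. Then

$$2\epsilon=d^+(a,b)\le D(\bar a,\bar b)\le d(\bar a,\bar z)+d(\bar z,\bar b)=2\epsilon .$$

So $\bar z$ is the midpoint in $\hat M$ of $\bar a$ and $\bar b$, when these are placed in opposite copies.

Let $y_\tau$, $0\le\tau\le L$, be a unit speed geodesic from $z$ to $y$. Its image in $M$ is a geodesic, since $d(\bar z,\bar y)=L$. Define

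$$\psi^+(\tau)=d^+(y_\tau,a)^2+d^+(y_\tau,b)^2-2\epsilon^2-2\tau^2,$$

$$\psi(\tau)=d(\bar y_\tau,\bar a)^2+d(\bar y_\tau,\bar b)^2-2\epsilon^2-2\tau^2 .$$

Inequality (6.2) says that $\psi^+(L)\ge0$. Suppose that $\psi^+(L)<0$. The function $\psi$ is convex, $\psi(0)=0$, and $\psi\le\psi^+$. Hence $L>0$, and $\psi(\tau)\le-c\tau$ on $[0,L]$ for some $c>0$.

If $d^+(y_\tau,a)=D(\bar y_\tau,\bar a)$, place $\bar y_\tau$ in the same copy as $\bar b$. Then (2.1) in $\hat M$ gives $\psi^+(\tau)\ge0$. The same holds with $a$ and $b$ exchanged. By (6.1), at each $\tau$ we therefore have either $\psi^+(\tau)\ge0$ or $\psi^+(\tau)=\psi(\tau)$.

These alternatives define disjoint relatively closed subsets of $(0,L]$, and the second contains $L$. By connectedness, $\psi^+(\tau)=\psi(\tau)\le-c\tau$ throughout $(0,L]$. But the triangle inequality gives $d^+(y_\tau,a)+d^+(y_\tau,b)\ge2\epsilon$, so $\psi^+(\tau)\ge-2\tau^2$. This is a contradiction for small $\tau$. ∎

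In this section, write $\rho^+$ for the Procrustes distance on $S\Sigma_m^k$, and $\bar x$ for the reflection form of $x$. Let $\ell$ and $d$ be induced by $J_{1/2}$. Define $d^+(x,y)$ as the infimum of $\ell(\bar c)$ over $\rho^+$-Lipschitz curves $c$ from $x$ to $y$. The length $\ell(\bar c)$ is the integral (1.1).

**Theorem 6.1.** *For all $k>m\ge1$, the space $(S\Sigma_m^k,d^+)$ is Hadamard. The metric is invariant under $O(K)$ and under taking mirror images, is homogeneous of degree one under scaling, and satisfies*

$$\frac{\rho^+}{\sqrt{4m-2}}\le d^+\le\sqrt2\,\rho^+. \tag{6.3}$$

*Proof.* Invariance and homogeneity follow from the definition. Let $\iota$ be the map taking a form to its mirror image. It is an isometric involution, its fixed points are the forms over $Z$, and

$$\rho(\bar x,\bar y)=\min\{\rho^+(x,y),\rho^+(x,\iota y)\}.$$

For each $x$, we thus have $\rho(\bar x,\bar y)=\rho^+(x,y)$ when $y$ is close enough to $x$. If $\bar x\in Z$, this holds for all $y$. A Lipschitz curve $c$ and its image $\bar c$ therefore have the same Procrustes speed almost everywhere.

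By (3.1), (4.1) and (5.1), $\ell(\bar c)$ lies between $(4m-2)^{-1/2}$ and $\sqrt2$ times the $\rho^+$-length of $c$. Taking infima proves (6.3). In particular, $d^+$ is a length metric with compact closed balls, so it is complete and geodesic.

It remains to verify (6.1). Away from $Z$, the map $x\mapsto\bar x$ is a two-sheeted covering and a local isometry for the Procrustes distances. Given a Lipschitz curve of reflection forms, lift it separately on each maximal interval where it avoids $Z$. Over $Z$, use the unique preimage. The lift is Lipschitz, because distances to points over $Z$ are preserved. Its initial point can be prescribed. If the curve meets $Z$, both endpoints can be prescribed. Consequently,

$$d(\bar x,\bar y)=\min\{d^+(x,y),d^+(x,\iota y)\},\qquad d^+(x,y)\le D(\bar x,\bar y). \tag{6.4}$$

Suppose that $d^+(x,y)<D(\bar x,\bar y)$. A $d^+$-geodesic from $x$ to $y$ then avoids the forms over $Z$. By the first identity in (6.4), its image is a local $d$-geodesic with the same speed. That image is a geodesic by Theorem 5.1 and Proposition 2.1(a). Hence $d^+(x,y)=d(\bar x,\bar y)$.

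This proves (6.1). Since $Z$ is convex by Proposition 5.2, Lemma 6.1 applies. ∎

## 7 Applications to Inference

From now on, $(M,d)$ is either the direct space of Theorem 6.1, with $\kappa^2=4m-2$, or the reflection space of Theorem 5.1 for $w=1$, with $\kappa^2=m+1$. Means and variations refer to $d$ unless stated otherwise.

### 7.1. Mean size-and-shape and two sample tests

**Corollary 7.1.** *Let $Q$ be any distribution on $M$ with finite second moment, and let $V_\rho$ be its Procrustes variation.*

*(a) The population mean $\mu$ and every sample mean $\mu_n$ are unique, and*

$$\mathrm E\,d^2(\mu_n,\mu)\le\frac{2V}{n},\qquad\mathrm E\,\rho^2(\mu_n,\mu)\le\frac{4\kappa^2V_\rho}{n}.$$

*(b) If $Q$ has a finite fourth moment, then $\sqrt n(V_n-V)$ converges in law to $N(0,\operatorname{Var}d^2(X_1,\mu))$.*

*(c) If the support of $Q$ has $d$-diameter at most $\Delta$, then for all $n$, all $k$ and $0<\alpha<1$,*

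$$\Pr\{d(\mu_n,\mu)>r_n(\alpha)\}\le\alpha,\qquad r_n(\alpha)=\frac{\Delta}{\sqrt n}\Big(1+\sqrt{\tfrac12\log(1/\alpha)}\Big).$$

*Proof.* Part (a) follows from Section 2 and $\rho/\kappa\le d\le\sqrt2\rho$.

For (b), Proposition 2.2 gives $\sqrt n(V_n-V)=\sqrt n(F_n(\mu)-V)+o_P(1)$, and the classical central limit theorem applies.

For (c), Proposition 2.1(d) gives $2V\le\mathrm E\,d^2(X_1,X_2)\le\Delta^2$, so $\mathrm E\,d(\mu_n,\mu)\le\Delta/\sqrt n$. Changing one observation moves $\mu_n$ by at most $\Delta/n$. McDiarmid's bounded differences inequality finishes the proof. ∎

For configurations of unit centroid size, one may take $\Delta=2$. Given two samples satisfying the assumption of (c), reject equality of the population means when the sample means are more than $r_{n_1}(\alpha/2)+r_{n_2}(\alpha/2)$ apart. By the union bound, this test has level at most $\alpha$, for independent samples and for matched pairs. It is conservative, but it is valid however large $k$ is. Its power tends to one when both sample sizes grow and the population means stay a fixed distance apart.

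### 7.2. Mean shape

Put $|x|=q(JS(x))^{1/2}$, so that $\|x\|/\kappa\le|x|\le\|x\|$. Represent each shape by its form with $|x|=1$. Let $\delta$ be the restriction of $d$ to these forms.

Along a curve that avoids $0$, write $JS=r\Theta$ with $q(\Theta)=1$. The squared speed is $\dot r^2+r^2q(\dot\Theta)$. Thus $d$ is the Euclidean cone metric over the shape space (Burago et al. (2001), Section 3.6), and for shapes $a,b$ and $r,s\ge0$,

$$d^2(ra,sb)=(r-s)^2+rs\,\delta^2(a,b). \tag{7.1}$$

Let $\rho_0$ be the Procrustes distance between representatives of unit centroid size. Identity (7.1), its analogue for $\rho$, and the bounds on $|x|$ give

$$\rho_0/\kappa\le\delta\le\sqrt2\,\kappa\,\rho_0. \tag{7.2}$$

**Theorem 7.1.** *Let $Q$ be a distribution on the direct or reflection shape space, singular shapes included, whose $\delta$-variation satisfies $V_\delta<2$. This holds whenever its $\rho_0$-variation is less than $1/\kappa^2$. Then $Q$ has a unique $\delta$-mean $a$. Every $\delta$-mean $\tilde a$ of any other distribution $\tilde Q$, and every measurable choice $a_n$ of sample $\delta$-mean, satisfy*

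$$\delta(a,\tilde a)\le\frac{4\,W_1(Q,\tilde Q)}{2-V_\delta},\qquad\mathrm E\,\delta^2(a_n,a)\le\frac{32\,V_\delta}{(2-V_\delta)^2\,n},$$

*where $W_1$ is taken with respect to $\delta$.*

*Proof.* The sufficient condition follows from (7.2). Regard $Q$ as a distribution on $M$. By (7.1), for a shape $b$ and $r\ge0$,

$$F(rb)=(r-1)^2+rF(b).$$

For every $\delta$-mean $a$ of $Q$, the form $(1-V_\delta/2)_+\,a$ therefore minimizes $F$ on $M$. So it equals the unique mean $\mu$. When $V_\delta<2$ this form is nonzero, and it determines $a$.

In the same way, the mean form of $\tilde Q$ is $\tilde\mu=|\tilde\mu|\,\tilde a$, possibly with $|\tilde\mu|=0$. The triangle inequality gives

$$|\mu|\,\delta(a,\tilde a)=d(\mu,|\mu|\tilde a)\le d(\mu,\tilde\mu)+\big||\tilde\mu|-|\mu|\big|\le2\,d(\mu,\tilde\mu).$$

Now use $|\mu|=1-V_\delta/2$, Propositions 2.1(d) and 2.2, and $\inf_MF\le V_\delta$. ∎

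For direct shapes in three dimensions, it is enough that the mean squared Procrustes distance to some shape be below $1/10$. No condition is placed on the support, the rank or the number of landmarks.

**Remark 7.1.** Some restriction in Theorem 7.1 is unavoidable. If $k\ge m+2$, no shape is fixed by $O(K)$. The uniform distribution therefore has no unique mean shape under any invariant metric. For the same reason, every single-valued equivariant mean form must send that distribution to $0$.

**Remark 7.2.** The means constructed here are different parameters from the Procrustes mean. As (5.3) shows, they can have lower rank than the data. We have a closed formula only for the extrinsic reflection mean. The $d$-mean can be approximated by the inductive geodesic averages of Sturm (2003, Section 4), but we give no closed formula for the geodesics and no limit distribution for that mean.

## References

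Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.*, **139**, 655–673.

Allcock, D. (2013). Completions, branched covers, Artin groups and singularity theory. *Duke Math. J.*, **162**. arXiv:1106.3459.

Araki, H. and Yamagami, S. (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, **81**, 89–96.

Balan, R. and Zou, D. (2016). On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem. *Linear Algebra Appl.*, **496**, 152–181.

Bandulasiri, A. and Patrangenaru, V. (2005). Algorithms for nonparametric inference on shape manifolds. *Proc. JSM 2005*, 1617–1622.

Belraouti, M. (2017). Asymptotic behavior of Cauchy hypersurfaces in constant curvature space-times. *Geom. Dedicata*, **190**. arXiv:1503.06343.

Bhattacharya, A. (2008). Statistical analysis on manifolds: a nonparametric approach for inference on shape spaces. *Sankhyā A*, **70**, 223–266.

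Blum-Smith, B., Derksen, H., Mixon, D. G., Qaddura, Y. and Vose, B. (2025). Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.

Bonsante, F. (2005). Flat spacetimes with compact hyperbolic Cauchy surfaces. *J. Differential Geom.*, **69**, 441–521.

Bridson, M. R. and Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer, Berlin.

Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.

Burago, D., Burago, Y. and Ivanov, S. (2001). *A Course in Metric Geometry*. Amer. Math. Soc., Providence.

Dryden, I. L., Kume, A., Le, H. and Wood, A. T. A. (2008). A multi-dimensional scaling approach to shape analysis. *Biometrika*, **95**, 779–798.

Escande, P. (2023). On the concentration of the minimizers of empirical risks. arXiv:2304.00809.

Gromov, M. (1987). Hyperbolic groups. In *Essays in Group Theory*, 75–263. Springer, New York.

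Huckemann, S. F. and Lytchak, A. (2026). Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946.

Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2026). A lower bound for estimating Fréchet means. *Ann. Inst. Statist. Math.*, published online.

Kendall, D. G., Barden, D., Carne, T. K. and Le, H. (1999). *Shape and Shape Theory*. Wiley, New York.

Mixon, D. G., Needham, T. and Willey, N. (2026). Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, **338**, 357–390.
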